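# CELLS INSTEAD OF DEGREES: A SHORT PROOF OF THE THRESHOLD-k CERTIFICATE FOR SPARSE SINKHORN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Model-Aligned Sparse Sinkhorn (MASS) couples noise to data on a $k$-nearest-neighbor graph. Its main theorem gives a threshold on $k$ beyond which the target marginal of the coupling meets a prescribed KL tolerance. The original proof estimates the in-degree of every target, using sharp small-ball asymptotics, two rounds of concentration, and an interpolation inequality for Lipschitz densities. We give a one-page argument that needs none of these. We cut the manifold into cells on which the graph is complete and spread mass evenly inside each cell. The KL error of this plan equals the divergence between two histograms, which the Chernoff bound and Jensen's inequality control. This proves the theorem in full. It also removes the Lipschitz hypothesis and the $(k/N)^{2/d}$ error term, and gives the optimal leading term.

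## 1 INTRODUCTION

Training a flow model requires pairing noise samples with data. MASS (Anonymous, 2026; below, "the MASS paper") lets each noise sample be paired only with the $k$ data points nearest to its image under a partially trained model. Under this restriction it may be impossible to use all data points equally. The main theorem of the MASS paper, its Theorem 3.3 (formally Theorem A.12), says how large $k$ should be to keep the imbalance below a tolerance.

Proving the theorem comes down to finding one well-balanced plan on the graph. The MASS paper uses the plan that weights all edges equally. That plan is easy to define but hard to analyze, because the load on a target depends on the random neighborhoods of all nearby queries. We use a plan in which the load on a target is a ratio of two binomial counts.

This note makes three contributions.

- **A short, complete proof.** The only geometric input is that a ball of radius $r$ has mass of order $r^d$. The only probabilistic input is the binomial Chernoff bound. No lemma of the MASS paper is assumed.
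- **A stronger estimate.** The proof needs no continuity of the densities and no upper restriction on $k$. Its bound implies the original defect bound.
- **The reach of the certificate.** Logarithmically many neighbors certify every tolerance above the model's own KL divergence. For continuous densities and $k=o(N)$, no fixed tolerance below that divergence is met as $N\to\infty$.

## 2 BACKGROUND

### 2.1 MASS and the Graph Defect

The model produces $N$ *queries* $\hat Y_i\sim\hat p_1$, and the dataset consists of $N$ *targets* $Y_j\sim p_1$. Both laws have densities, $\hat f$ and $f$, on a compact $d$-dimensional manifold. A feasible plan sends mass $1/N$ from each query to its $k$ nearest targets. The *graph defect* $\epsilon_k$ is the least KL divergence from uniform among the target marginals of feasible plans.

MASS penalizes this divergence with a weight $\tau$, so its own marginal has divergence at most $\epsilon_k+O(1/\tau)$. All the difficulty lies in bounding $\epsilon_k$. Throughout, $K=D_{\mathrm{KL}}(\hat p_1\|p_1)$, $\Delta_{\mathrm{KL}}$ is the tolerance, $\varepsilon$ is the failure probability, and $\ell=\log(N/\varepsilon)$.

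### 2.2 The Proof by In-Degrees

The MASS paper shows that every in-degree is close to $k$, in five steps:

1. Expand the mass of small balls, with a remainder.
2. Compute the mass of the set of queries whose neighborhoods reach a given target.
3. Concentrate all $k$-NN radii.
4. Concentrate the in-degree of $Y_j$ around $k\hat f(Y_j)/f(Y_j)$.
5. Bound $\sup|\hat f/f-1|$ by Pinsker's inequality and Lipschitz interpolation.

The outcome is

$$\epsilon_k\le\Psi(k,\varepsilon):=\frac{a_1\ell}{k}+a_2\Big(\frac kN\Big)^{2/d}+a_3\Delta_{\mathrm{KL}}^{1/(d+1)}. \tag{1}$$

The threshold is then a value of $k$ at which $\Psi<\Delta_{\mathrm{KL}}$.

## 3 THE CELL PLAN

### 3.1 Why In-Degrees Are Not Needed

An in-degree estimate compares masses of balls with different centers, so it needs precise volumes and regular densities. If the two samples are counted in the *same* set $V$, the ratio of expected counts is exactly $\hat p_1(V)/p_1(V)$, whatever the shape of $V$. This ratio is an average of $\hat f/f$. Averaging can only decrease KL divergence, so there is no approximation error to estimate.

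### 3.2 Construction

Partition the manifold into cells of mass a small multiple of $k/N$ and diameter of order $(k/N)^{1/d}$. With high probability, each query is adjacent to every target in its cell. Let it divide its mass equally among those targets. If cell $s$ holds $\hat n_s$ queries and $n_s$ targets, this gives

$$\epsilon_k\le\sum_s\frac{\hat n_s}{N}\log\frac{\hat n_s}{n_s}.$$

With the counts replaced by their means, the right side is at most $K$. The cells appear only in the analysis, and the MASS algorithm is unchanged.

### 3.3 Defect Analysis

Appendix A contains the formal statements and all proofs.

**Theorem 3.1** (informal; Theorem A.3)**.** *If both densities are bounded above and away from zero, there are constants $C_0,\kappa$ such that, for $k\ge C_0\ell$, with probability at least $1-\varepsilon$,*

$$\sqrt{\epsilon_k}\le\sqrt K+\sqrt{\kappa\ell/k}.$$

Squaring gives (1) without its middle term, and the certificate follows.

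**Theorem 3.2** (informal; Theorem A.4)**.** *The threshold-$k$ certificate of the MASS paper holds, with the same formulas for the thresholds on $k$ and $\tau$, and without the Lipschitz hypothesis.*

**Remark 3.3** (Scope). The original hypothesis $\Delta_{\mathrm{KL}}>a_3\Delta_{\mathrm{KL}}^{1/(d+1)}$ becomes more restrictive as $a_3$ grows. Our proof does not rely on enlarging $a_3$, and works with the value from the MASS paper. With that value, however, the hypothesis forces $\Delta_{\mathrm{KL}}>3K$ (Remark A.5). The original certificate therefore concerns conservative tolerances and is vacuous at $\Delta_{\mathrm{KL}}=K$. Corollary A.6 extends it to every $\Delta_{\mathrm{KL}}>K$. We make no claim of strict improvement over $K$ itself.

## 4 RELATED WORK

The argument is close to three bodies of work. **Nearest-neighbor matching** studies in-degrees directly. Abadie & Imbens (2006) analyze them through catchment areas, and Lin et al. (2023) show that they estimate the density ratio. The proof in the MASS paper, the only earlier proof of the certificate that we know, is of this kind. We reuse its reduction to the graph defect and its final threshold arithmetic, and reprove both.

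**Tessellation arguments** are standard for random geometric graphs. Voronoi cells of a maximal separated set appear in Gupta & Kumar (2000), and in García Trillos et al. (2020) for transport on manifolds. Counting points in small cells to force $k$-NN edges is familiar from connectivity proofs (Xue & Kumar, 2004; Balister et al., 2005).

**Partition estimators** supply the plan. The weights $\hat n_s/n_s$ are those of coarsened exact matching (Iacus et al., 2012), and Wang et al. (2005) estimate divergence from cell counts. Our contribution is to use these weights as a feasible plan on the MASS graph, which replaces the whole degree analysis.

Table 1: What each proof of the defect bound uses.

| | MASS paper | This note |
|---|---|---|
| Densities | two-sided bounds, Lipschitz | two-sided bounds |
| Geometry | volume expansion, cross-mass identity | ball mass of order $r^d$ |
| Concentration | radii, then degrees | counts in fixed sets, once |
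| Link to KL | Pinsker, sup-norm interpolation | Jensen |
| Range of $k$ | $C_0\ell<k<\gamma N$ | $C_0\ell\le k\le N$ |
| Bound on $\epsilon_k$ | equation (1) | $(\sqrt K+\sqrt{\kappa\ell/k})^2$ |

## 5 CONCLUSION

The threshold-$k$ certificate holds because the neighbor graph is complete on small cells and coarsening does not increase KL divergence. The cell plan keeps all mass inside its cell. Quantifying how far MASS can go below $K$ at finite $N$ would call for plans that also move mass between cells.

**AI use statement.** This note, including its proofs, was written by an AI model.

**Reproducibility statement.** There are no experiments. Appendix A is self-contained apart from textbook facts, among them the Chernoff bound stated in (3).

## A PROOF OF THE THRESHOLD-k CERTIFICATE

Sections A.1–A.4 prove the certificate. Section A.5 discusses its reach and is not needed for the proof.

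### A.1 Setup and Notation

Let $\mathcal M\subset\mathbb R^D$ be a compact embedded Riemannian manifold of dimension $d\ge1$, without boundary. Let $p_1,\hat p_1$ be probability measures on $\mathcal M$ with volume densities $f,\hat f$. For $N\ge2$, the targets $Y_1,\dots,Y_N$ are i.i.d. with law $p_1$. The queries $\hat Y_i=\hat T(X_i)$ are the images of i.i.d. source points $X_1,\dots,X_N$ under a fixed map, and have law $\hat p_1$. Fix $\varepsilon\in(0,1)$ and put $\ell=\log(N/\varepsilon)$.

**Graph and defect.** The graph $G_k$ contains $(i,j)$ when $Y_j$ is among the $k$ targets nearest to $\hat Y_i$ in Euclidean distance, with ties broken by index. Let $\mathcal F_k$ be the set of nonnegative matrices supported on $G_k$ whose rows sum to $1/N$. With $\mathbf b=\mathbf 1/N$, put

$$\epsilon_k=\min_{T\in\mathcal F_k}D_{\mathrm{KL}}(T^\top\mathbf 1\|\mathbf b).$$

The sets $\mathcal F_k$ increase with $k$, so $\epsilon_k$ is nonincreasing.

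**MASS objective.** For $\tau,\eta>0$, the MASS plan $T^k$ minimizes

$$\sum_{ij}T_{ij}\|X_i-Y_j\|^2-\eta H(T)+\tau D_{\mathrm{KL}}(T^\top\mathbf 1\|\mathbf b)$$

over $\mathcal F_k$, where $H(T)=-\sum_{ij}T_{ij}\log T_{ij}$. Write $\mathbf b^k=(T^k)^\top\mathbf 1$ and $\lambda_k=\max_{(i,j)\in G_k}\|X_i-Y_j\|^2$.

**Assumption A.1.** $0<m\le f,\hat f\le M<\infty$ on $\mathcal M$.

This is the assumption of the MASS paper with its Lipschitz condition removed. Put $R=M/m$, so that $K=D_{\mathrm{KL}}(\hat p_1\|p_1)\le\log R$.

**Ball masses.** Let $B(x,r)=\{y\in\mathcal M:\|y-x\|<r\}$. There is $A\ge1$, depending only on $m$, $M$ and $\mathcal M$, such that

$$r^d/A\le\mu(B(x,r))\le Ar^d\qquad\text{for }\mu\in\{p_1,\hat p_1\},\ x\in\mathcal M,\ 0<r\le1. \tag{2}$$

Indeed, $\mathcal M$ is locally a smooth graph over a ball in a tangent space. In such a chart, distance and volume agree with their coordinate versions up to constant factors. Finitely many charts, shrunk to half their radius, cover $\mathcal M$. This gives (2) for all small $r$, and enlarging $A$ handles the remaining $r\le1$.

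**Chernoff bound.** For a binomial variable $Z$ and $0<t<1$ (Mitzenmacher & Upfal, 2005, Corollary 4.6),

$$\Pr\big(|Z-\mathbb EZ|\ge t\,\mathbb EZ\big)\le2e^{-t^2\mathbb EZ/3}. \tag{3}$$

### A.2 From the Defect to the MASS Marginal

**Lemma A.2.** *For $1\le k_0\le k\le N$,*

$$D_{\mathrm{KL}}(\mathbf b^k\|\mathbf b)\le\epsilon_{k_0}+\frac{\lambda_k+\eta\log(Nk)}{\tau}.$$

*Proof.* A plan in $\mathcal F_k$ is a probability vector on $Nk$ edges, so its cost minus $\eta H$ lies in $[-\eta\log(Nk),\lambda_k]$. Compare the objective at $T^k$ with its value at a plan in $\mathcal F_{k_0}\subseteq\mathcal F_k$ attaining $\epsilon_{k_0}$, and divide by $\tau$. □

### A.3 Cell Counts and Defect Control

**Theorem A.3.** *Under Assumption A.1, set $C_0=24\cdot6^dA^2$ and $\kappa=9R^3C_0$. If $C_0\ell\le k\le N$, then with probability at least $1-\varepsilon$,*

$$\sqrt{\epsilon_k}\le\sqrt K+\sqrt{\kappa\ell/k}.$$

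*Proof.* Define $r$ by $A(3r)^d=k/(2N)$, and let $t=\frac12\sqrt{C_0\ell/k}$. Then $3r<1$ and $t\le\frac12$.

*Cells.* Take a maximal set $z_1,\dots,z_J\in\mathcal M$ with pairwise distances at least $r$. Assign each point of $\mathcal M$ to its nearest $z_s$, breaking ties by index. The resulting cells satisfy $B(z_s,r/2)\subseteq V_s\subseteq B(z_s,r)$. By (2), the expected number of points of either sample in a cell is at least

$$N(r/2)^d/A=12k/C_0=3\ell/t^2 .$$

This is at least $12\log2>6$, so $J\le N/6$.

*Counts.* For each $s$, consider the number $n_s$ of targets in $V_s$, the number $\hat n_s$ of queries in $V_s$, and the number of targets in $B(z_s,3r)$. These $3J$ counts are binomial with means at least $3\ell/t^2$. By (3), outside an event of probability at most $6Je^{-\ell}\le\varepsilon$, each lies between $1-t$ and $1+t$ times its mean. Assume this from now on. In particular $n_s>0$, and $B(z_s,3r)$ holds at most $(1+t)k/2<k$ targets.

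*Plan.* If $\hat Y_i,Y_j\in V_s$, then $\|\hat Y_i-Y_j\|<2r$. Every target at least as close to $\hat Y_i$ as $Y_j$ therefore lies in $B(z_s,3r)$, so $(i,j)\in G_k$. Set $T_{ij}=1/(Nn_s)$ for such pairs and $T_{ij}=0$ otherwise. Then $T\in\mathcal F_k$, and each target in $V_s$ receives mass $x_s/N$, where $x_s=\hat n_s/n_s$. Let $\phi(x)=x\log x-x+1$. Since $\sum_sn_s(x_s-1)=0$,

$$\epsilon_k\le\sum_s\frac{n_s}N\,x_s\log x_s=\sum_s\frac{n_s}N\,\phi(x_s). \tag{4}$$

*Divergence.* The ratio $y_s=\hat p_1(V_s)/p_1(V_s)\in[1/R,R]$ is the $p_1$-average of $\hat f/f$ over $V_s$. As $\phi$ is nonnegative and convex, Jensen's inequality gives

$$\sum_s\frac{n_s}N\phi(y_s)\le(1+t)\sum_sp_1(V_s)\phi(y_s)\le(1+t)\int\phi(\hat f/f)\,dp_1=(1+t)K. \tag{5}$$

To pass from $y_s$ to $x_s$, note that $\frac{1-t}{1+t}\le x_s/y_s\le\frac{1+t}{1-t}$. Thus $x_s\ge1/(3R)$ and $|x_s-y_s|\le4Rt$. Also,

$$\phi(x)=\int_1^x\log v\,dv\ \ge\ \min(1,x)\int_1^x\frac{\log v}{v}\,dv=\tfrac12\min(1,x)\log^2x,$$

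so $|(\sqrt\phi)'(x)|=|\log x|/(2\sqrt{\phi(x)})\le\sqrt{3R/2}$ for $x\ge1/(3R)$, $x\ne1$. Hence $\sqrt{\phi(x_s)}\le\sqrt{\phi(y_s)}+5R^{3/2}t$. Now (4), (5) and the $L^2$ triangle inequality for the probability weights $n_s/N$ give

$$\sqrt{\epsilon_k}\le\sqrt{(1+t)K}+5R^{3/2}t\le\sqrt K+6R^{3/2}t=\sqrt K+\sqrt{\kappa\ell/k},$$

where the second step uses $K\le\log R\le R^3$. □

### A.4 The Main Theorem

The following is Theorem A.12 of the MASS paper, with its constants specified.

**Theorem A.4.** *Under Assumption A.1, let $C_0,\kappa$ be as above and put $a_1=2\kappa$. Take any $a_2>0$, $\gamma\in(0,1]$ and $a_3\ge2(\log R)^{d/(d+1)}$. For a tolerance $\Delta_{\mathrm{KL}}>0$, define $\Psi$ by (1), suppose that*

$$\Delta_\star:=\Delta_{\mathrm{KL}}-a_3\Delta_{\mathrm{KL}}^{1/(d+1)}>0,$$

*and set*

$$k_0=\max\Big\{\lfloor C_0\ell\rfloor+1,\ \Big\lfloor\frac{2a_1\ell}{\Delta_\star}\Big\rfloor+1\Big\},\qquad k_{\max}=\min\Big\{\lceil\gamma N\rceil-1,\ \Big\lfloor\Big(\frac{\Delta_\star}{2a_2}\Big)^{d/2}N\Big\rfloor\Big\}.$$

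*If $k_0\le k_{\max}$, then $\Psi(k_0,\varepsilon)<\Delta_{\mathrm{KL}}$. Moreover, with probability at least $1-\varepsilon$, simultaneously for all $k_0\le k\le N$ and all*

$$\tau>\frac{\lambda_k+\eta\log(Nk)}{\Delta_{\mathrm{KL}}-\Psi(k_0,\varepsilon)},$$

*we have $\epsilon_k\le D_{\mathrm{KL}}(\mathbf b^k\|\mathbf b)<\Delta_{\mathrm{KL}}$. The same holds for any other $a_3$ that satisfies*

$$2K\le a_3\Delta_{\mathrm{KL}}^{1/(d+1)}. \tag{6}$$

*Proof.* If $a_3\ge2(\log R)^{d/(d+1)}$, then $\Delta_\star>0$ forces $\Delta_{\mathrm{KL}}>\log R$, and so $a_3\Delta_{\mathrm{KL}}^{1/(d+1)}\ge2\log R\ge2K$. Thus (6) holds in every case.

The first term of $\Psi(k_0,\varepsilon)$ is less than $\Delta_\star/2$ by the choice of $k_0$. The second is at most $\Delta_\star/2$ because $k_0\le k_{\max}$. The third equals $\Delta_{\mathrm{KL}}-\Delta_\star$. Hence $\Psi(k_0,\varepsilon)<\Delta_{\mathrm{KL}}$.

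Since $C_0\ell<k_0<N$, Theorem A.3 and (6) give, with probability at least $1-\varepsilon$,

$$\epsilon_{k_0}\le2K+\frac{2\kappa\ell}{k_0}\le\Psi(k_0,\varepsilon).$$

On this one event, Lemma A.2 gives the conclusion for all the stated $k$ and $\tau$. □

The informal Theorem 3.3 of the MASS paper rounds $k_0$ and $k_{\max}$ slightly differently. Its version still has $C_0\ell\le k_0\le N$ and $a_1\ell/k_0\le\Delta_\star/2$. The same argument therefore gives $\epsilon_k\le\Delta_{\mathrm{KL}}-\Delta_\star/2$ for $k\ge k_0$.

### A.5 Which Tolerances Can Be Certified

**Remark A.5** (The original constants). The MASS paper takes $a_3=3C_3^2$, with $C_3$ chosen so that $\sup|\hat f/f-1|\le C_3\Delta_{\mathrm{KL}}^{1/(2(d+1))}$. For any such $C_3$, the inequality $\phi(x)\le(x-1)^2$ gives

$$3K\le a_3\Delta_{\mathrm{KL}}^{1/(d+1)}.$$

So (6) holds, and Theorem A.4 applies with the original $a_2$, $a_3$ and $\gamma$. Only $C_0$ and $a_1$, which that paper leaves unspecified, are chosen here. The same inequality shows that $\Delta_\star>0$ requires $\Delta_{\mathrm{KL}}>3K$.

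Using Theorem A.3 directly removes this restriction.

**Corollary A.6.** *Under Assumption A.1, let $\Delta_{\mathrm{KL}}>K$, and let $k_0\le N$ be an integer with*

$$k_0>\ell\,\max\Big\{C_0,\ \frac{\kappa}{(\sqrt{\Delta_{\mathrm{KL}}}-\sqrt K)^2}\Big\}.$$

*With probability at least $1-\varepsilon$, we have $\epsilon_{k_0}<\Delta_{\mathrm{KL}}$, and $D_{\mathrm{KL}}(\mathbf b^k\|\mathbf b)<\Delta_{\mathrm{KL}}$ for all $k_0\le k\le N$ and $\tau>(\lambda_k+\eta\log(Nk))/(\Delta_{\mathrm{KL}}-\epsilon_{k_0})$.*

*Proof.* Apply Theorem A.3 at $k_0$, then Lemma A.2. □

The leading term $K$ cannot be lowered.

**Proposition A.7.** *Suppose in addition that $f$ and $\hat f$ are continuous. If $N\to\infty$ and $k=o(N)$, then $\liminf\epsilon_k\ge K$ almost surely.*

*Proof.* Cover $\mathcal M$ by finitely many balls $B(x,\rho)$. By the strong law, each eventually holds at least $k$ targets, and then $\|\hat Y_i-Y_j\|\le2\rho$ on every edge of $G_k$. Taking $\rho=1,\frac12,\frac13,\dots$ shows that the maximum edge length tends to zero almost surely.

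Let $w=\hat f/f$ and $T\in\mathcal F_k$. The divergence of $T^\top\mathbf 1$ from the probability vector proportional to $(w(Y_j))_j$ is nonnegative. Rearranged, this is the Donsker–Varadhan inequality

$$D_{\mathrm{KL}}(T^\top\mathbf 1\|\mathbf b)\ge\sum_{ij}T_{ij}\log w(Y_j)-\log\Big(\frac1N\sum_jw(Y_j)\Big).$$

Since $\log w$ is uniformly continuous, the first sum equals $\frac1N\sum_i\log w(\hat Y_i)+o(1)$, uniformly in $T$. By the strong law it tends to $K$, while the last term tends to $\log1=0$. □
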